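# A conditional gradient algorithm that adapts to the local dimension of norm-penalized problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth convex loss plus a norm penalty over a cone, by means of a linear minimization oracle. For losses with a known Euclidean smoothness bound, we replace the usual $O(1/\epsilon)$ bound on the number of oracle calls by the integral of a *local dimension*, which depends only on the nearly optimal directions. Each iteration solves a convex problem over the stored oracle answers, and the cost of doing so is not counted. For every possible profile of the local dimension, the bound is optimal up to absolute constants among deterministic methods that see the cone only through the oracle. For the trace-norm, lasso and group-lasso penalties with a nonnegative loss and no conic constraint, it gives dimension-free linear convergence without strong convexity or strict complementarity.

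## 1 Introduction

Many learning tasks lead to the problem

$$\min_{x\in K}\ f(x)+\kappa\|x\|, \tag{1.1}$$

with a smooth convex loss $f$ and a closed convex cone $K$. For penalties such as the trace norm, minimizing a linear form over the unit ball is much cheaper than a proximal step, which makes conditional gradient methods attractive. The COCG algorithm of [1] (see also [2]) uses one linear minimization per iteration, and by [1, Proposition 3.1] its $t$-th iterate has error at most

$$8L_fD^2/(t+1). \tag{1.2}$$

Here $L_f$ is the Lipschitz constant of $f'$ with respect to $\|\cdot\|$, and $D$ bounds the norm on the initial sublevel set. Related methods have the same order of convergence [3], and this order is optimal in the worst case [4, 5].

Faster rates are known in several separate situations. In fixed dimension, cutting-plane schemes need $O(\ln(1/\epsilon))$ linear minimizations, with a factor polynomial in the dimension [6]. For unpenalized least squares, the orthogonal greedy algorithm converges at a rate governed by the entropy numbers of the whole unit ball [7, 8]. Fully corrective methods converge linearly, asymptotically, under nondegeneracy conditions [9]. On polytopes, strict complementarity allows the dimension of the optimal face to replace the ambient dimension [10]. For trace-norm and semidefinite constraints, the linear rates of [11, 12] use several singular vectors per step, and require strong convexity or strict complementarity. The rank-one method of [13] requires quadratic growth and strict complementarity.

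We give one bound that needs no nondegeneracy condition and measures the geometry only near the solution. We assume a known Euclidean smoothness bound for $f$, exact oracles, and exact solution of a convex auxiliary problem at each iteration. Our contributions are the following.

- We define a local dimension $\nu(u)$ at each accuracy $u$, and give an algorithm that needs $O(1)\int\nu(u)\,du/u$ linear minimizations (Theorem 3.1). It is told neither $\nu$ nor a bound on the solution.
- We prove a matching lower bound for every possible function $\nu$, for deterministic oracle methods in high dimension (Theorem 3.2).
- We deduce dimension-free linear convergence for unconstrained trace-norm penalized learning with any nonnegative smooth convex loss, using one leading singular pair per oracle call (Corollary 4.1).

All proofs are in the appendix.

## 2 Problem statement

Let $E$ be a Euclidean space, $K\subset E$ a closed convex cone, $\|\cdot\|$ a norm on $E$, and $\kappa\ge0$. The function $f$ is convex and continuously differentiable on $K$. We assume that (1.1) has a solution $x_*$, and put $\rho=\|x_*\|$. Euclidean norms, including the Frobenius norm, are written $|\cdot|$, and dist is the Euclidean distance.

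**Penalized formulation** As in [1], we minimize
$$F(z)=f(x)+\kappa r\quad\text{over}\quad K^+=\{z=[x;r]:\ x\in K,\ \|x\|\le r\}.$$
We write $x(z)$ and $r(z)$ for the components of $z$. Let $z_*=[x_*;\rho]$, $F_*=F(z_*)$ and $F_\theta(z)=F(z)+\theta r(z)$. Since $K^+$ is a cone, optimality and convexity give
$$0\le\langle F'(z_*),z\rangle\le F(z)-F_*,\qquad z\in K^+. \tag{2.1}$$

**Oracles** Values and gradients of $f$ are exact. We make two assumptions.

(A) [Minimization oracle] For every $\eta$ we can compute a minimizer $x[\eta]$ of $\langle\eta,\cdot\rangle$ over $\{x\in K:\|x\|\le1\}$.

(S) [Smoothness] We know a linear map $H:E\to\mathbf R^d$ such that
$$f(x')\le f(x)+\langle f'(x),x'-x\rangle+\tfrac12|H(x'-x)|^2,\qquad x,x'\in K.$$

If $f'$ is $M$-Lipschitz in the Euclidean norm, then $H=\sqrt M\,I$ qualifies. So a suitable $H$ exists for every problem considered in [1]. Put
$$L=\max\{|Hx|^2:\ x\in K,\ \|x\|\le1\}.$$
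For quadratic $f$ and $K=E$, the square root of the Hessian gives $L=L_f$. In general $L$ may exceed $L_f$.

We call $a(z)=[x[f'(x(z))];1]$ the *atom* at $z$. By (A), for every $\theta\ge0$,
$$\langle F_\theta'(z),y\rangle\ge r(y)\,\langle F_\theta'(z),a(z)\rangle,\qquad y\in K^+. \tag{2.2}$$

**Local dimension** For $u>0$ let
$$Z_u=\{x\in K:\ \|x\|\le\rho,\ \ \langle f'(x_*),x\rangle+\kappa\|x\|\le u\}.$$
These are the $u$-solutions, of norm at most $\rho$, of the problem obtained by linearizing $f$ at $x_*$. Define
$$\nu(u)=\min_W\Big\{1+\dim W+\frac1u\max_{x\in Z_u}\mathrm{dist}^2(Hx,W)\Big\}, \tag{2.3}$$
where $W$ ranges over the linear subspaces of $\mathbf R^d$. As $u$ grows, the set $Z_u$ increases and the set $u^{-1}Z_u$ decreases. Together with the choice $W=\{0\}$, this shows that
$$u\,\nu(u)\ \text{is nondecreasing},\qquad \nu(u)/u\ \text{is nonincreasing},\qquad 1\le\nu(u)\le1+L\rho^2/u. \tag{2.4}$$

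## 3 A volumetric conditional gradient algorithm

Like the bundle version of COCG, the algorithm stores atoms $a_i=[s_i;1]$ and optimizes over their combinations $z(\lambda)=\sum_i\lambda_ia_i$. It modifies the objective of this auxiliary problem. For $\mu>0$ and $\lambda\ge0$, let $v_i=Hs_i/\sqrt\mu$ and
$$\Gamma_\mu(\lambda)=\min_{B\succ0}\Big\{\sum_i\lambda_i|Bv_i|+h(B)\Big\},\qquad h(B)=\tfrac12\mathrm{tr}(B^2-I)-\ln\det B. \tag{3.1}$$
The objective is strictly convex in the symmetric matrix $B$ and has compact sublevel sets, so the minimizer $B$ is unique. The function $\Gamma_\mu$ is concave, being a minimum of affine functions of $\lambda$. With the minimizing $B$, we put
$$e=\sum_i\lambda_i|Bv_i|.$$

The algorithm maintains a tolerance $\theta$, a radius $R$ and an estimate $n$ of the local dimension.

**Initialization** Compute $a_1=a(0)$ and $\delta=-\langle F'(0),a_1\rangle$. If $\delta\le0$, return $0$, which is optimal by (2.2). Otherwise store $a_1$ and set
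$$\theta=\delta/2,\qquad R=\delta/|Hs_1|^2,\qquad n=1.$$
Any atom $a=[s;1]$ with $\langle F'(z),a\rangle<0$ for some $z\in K^+$ has $Hs\ne0$, since otherwise (S) would make $F$ unbounded below. So $R$ is well defined.

**Iteration** Set $\mu=\theta R/n$ and solve the convex problem
$$\lambda\in\mathop{\rm Argmin}\Big\{F_\theta(z(\lambda))-\mu\Gamma_\mu(\lambda):\ \lambda\ge0,\ \sum_i\lambda_i\le4R\Big\}. \tag{3.2}$$
Call $z=z(\lambda)$ the *center*, and let $e$ correspond to $\lambda$. Apply the first rule whose condition holds.

1. If $e>n$, double $n$.
2. If $r(z)=4R$, double $R$ and replace $n$ by $\max\{1,n/2\}$.
3. If $\langle F'_\theta(z),a(z)\rangle\ge0$, halve $\theta$ and replace $n$ by $\max\{1,n/2\}$.
4. Otherwise, store the atom $a(z)$.

An iteration calls the minimization oracle at most once. The output $z_t$ after $t$ iterations is the point with the smallest value of $F$ among $0$ and the centers found so far.

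**Theorem 3.1.** *Under (A) and (S), the values $F(z_t)$ are nonincreasing. There is an absolute constant $C$ such that, for every $0<\epsilon\le L\rho^2$,*
$$F(z_t)-F_*\le\epsilon\qquad\text{whenever}\qquad t\ge C\,\mathcal I(\epsilon),\quad \mathcal I(\epsilon):=\int_\epsilon^{2L\rho^2}\nu(u)\,\frac{du}u .$$

To state the lower bound, call $\varphi:(0,\infty)\to[2,\infty)$ a *profile* if $u\varphi(u)$ is nondecreasing, $\varphi(u)/u$ is nonincreasing, and $\varphi(1)\le4$. By (2.4), every problem with $L\rho^2>0$ gives a profile $\varphi(u)=2\nu(L\rho^2u)$.

**Theorem 3.2.** *Fix a profile $\varphi$, a number $\kappa\ge0$ and an integer $N\ge1$. On $\mathbf R^{2N+2}$ there are a norm and a quadratic $f$, satisfying (S) with $H=I$, with the following property.*

*Consider a deterministic method that knows these data, accesses the cone only through at most $N$ calls to the minimization oracle, and always returns a point of the cone. Then there are a polyhedral cone $K$ and an oracle for it such that $\rho=1$, $2\le L\le18$, $\nu\le17\varphi$, and the error $\epsilon>0$ of the output satisfies*
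$$N\ge\frac12\int_{2\epsilon}^1\varphi(u)\,\frac{du}u .$$

A profile changes by at most a factor $2$ when its argument doubles. Hence, for $\epsilon\le1/4$, the two theorems agree up to absolute constants on the class of problems with $\rho=1$, $2\le L\le18$ and $\nu\le17\varphi$.

**Remarks** By (2.4), $\mathcal I(\epsilon)\le3L\rho^2/\epsilon$, so the error is always $O(L\rho^2/t)$ once $t\ge3C$. The proof gives $C=10^8$, which we have not tried to optimize. Under the assumptions of [1], one can alternate our iterations with those of COCG and report the better point. This keeps both (1.2) and Theorem 3.1, at the price of doubling the number of iterations.

Problem (3.2) has at most $t$ variables at iteration $t$. The minimizer $B$ in (3.1) is the identity on the orthogonal complement of the $v_i$, so $\Gamma_\mu$ can be computed from their Gram matrix. As in [1], evaluations of $f$ inside the auxiliary problem are not counted. Unlike in [1], the size of that problem grows with $t$.

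At a center with $r(z)<4R$, every $g$ in the ellipsoid $\{f'(x(z))+\sqrt\mu H^TB\xi:|\xi|\le1\}$ satisfies the stored dual constraints $\kappa+\theta+\langle g,s_i\rangle\ge0$. The algorithm is thus a regularized dual form of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [14], from which we take the idea that each cut gains a constant in log-volume. The numbers $\lambda_i|Bv_i|$ are regularized Lewis weights [15], and a function of the form $h$ appears in confidence-weighted learning [16]. The lower bound uses the resisting oracle technique of Nemirovski and Yudin [17]; see [18] for its use with linear minimization oracles.

## 4 Examples

**Trace norm and group lasso** The group-lasso norm is the sum of the Euclidean norms of disjoint blocks of coordinates. Blocks of size one give the lasso.

**Corollary 4.1.** *Let $K=E$ and $\kappa>0$. Let $f'$ be $M$-Lipschitz in the Euclidean norm, and run the algorithm with $H=\sqrt M I$. For $0<\gamma\le\kappa$, let $k_\gamma$ be the number of singular values (for the trace norm) or block norms (for the group lasso) of $f'(x_*)$ that exceed $\kappa-\gamma$. Then accuracy $\epsilon\le M\rho^2$ is reached as soon as $t\ge C\bar\nu\ln(2M\rho^2/\epsilon)$, where*
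$$\bar\nu=1+k_\gamma^2+\frac{2M\rho}\gamma\quad\text{(trace norm)},\qquad \bar\nu=1+k_\gamma+\frac{2M\rho}\gamma\quad\text{(group lasso)}.$$
*If moreover $f\ge0$, put $\chi=Mf(0)/\kappa^2$. Then one may take $\bar\nu=1+4\chi+64\chi^2$ and $\bar\nu=1+12\chi$, respectively.*

The algorithm does not use $\gamma$, so the best value applies automatically. The last assertion covers both applications in [1]: matrix completion with squared loss, and multiclass logistic regression.

Localization is essential here. The trace-norm ball of $p\times q$ matrices contains an orthonormal basis, so every subspace of dimension $m$ is at squared distance at least $1-m/(pq)$ from some point of the ball. Approximating the whole ball therefore gives no dimension-free gain.

**Bounds without localization** Replacing $Z_u$ by $\{x\in K:\|x\|\le\rho\}$ gives coarser estimates. Taking for $W$ the range of $H$ yields $\nu\le1+\operatorname{rank}H$.

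Suppose instead that the Kolmogorov $m$-widths of $\{Hx:x\in K,\|x\|\le1\}$ are at most $w(m+1)^{-\alpha}$ for all $m\ge0$. Put $y=(w^2\rho^2/u)^{1/(1+2\alpha)}$ and take $m+1=\lceil y\rceil$. Then $\nu(u)\le1+2y$, and the error is $O(w^2\rho^2t^{-1-2\alpha})$ for fixed $\alpha\ge0$. This parallels the rates of [7, 8] for the orthogonal greedy algorithm.

## 5 Conclusion

Given a Euclidean smoothness bound, the number of linear minimizations needed for (1.1) is controlled by the integral of the local dimension. In the deterministic oracle model this is sharp for every profile. Our results concern oracle complexity with exact auxiliary solutions. We have not addressed inexact solutions, bounded memory or numerical performance.

## Appendix: Proofs

### A.1 The volumetric term

Fix $\mu$ and $\lambda$, and let $B$ attain (3.1). Put
$$w_i=\lambda_i|Bv_i|,\qquad p_i=Bv_i/|Bv_i|,$$
with $p_i=0$ if $v_i=0$. Thus $e=\sum_iw_i$. Since $B$ is unique, Danskin's theorem shows that $\Gamma_\mu$ is differentiable on the orthant, with $\partial_i\Gamma_\mu(\lambda)=|Bv_i|$. An atom of weight zero changes neither $\Gamma_\mu$ nor $B$, so we pad weight vectors with zeros when atoms are added.

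**Lemma A.1.**

*(a) $\sum_iw_ip_ip_i^T=I-B^2$. In particular, $B\preceq I$ and $e=\mathrm{tr}(I-B^2)$.*

*(b) For every $\lambda'\ge0$, we have $\Gamma_\mu(\lambda')\ge\Gamma_\mu(\lambda)+\ln\det A$, where $A=B^2+\sum_i\lambda_i'|Bv_i|\,p_ip_i^T$.*

*(c) If $0<\mu'\le4\mu$, then $\Gamma_{\mu'}(\lambda)\ge\Gamma_\mu(\lambda)-e$.*

*(d) For every subspace $W$, we have $e\le\dim W+\sum_i\lambda_i\,\mathrm{dist}(v_i,W)$.*

*Proof.* (a) The objective in (3.1) is differentiable in $Q=B^2\succ0$. Stationarity reads
$$B^{-2}=I+\sum_{v_i\ne0}\lambda_iv_iv_i^T/|Bv_i|.$$
Multiply by $B$ on both sides.

(b) Given $B'\succ0$, let $Y=(B^{-1}B'^2B^{-1})^{1/2}$. Then
$$|B'v_i|=|Bv_i|\,|Yp_i|\ge|Bv_i|\,p_i^TYp_i.$$
Also $\mathrm{tr}B'^2=\mathrm{tr}(B^2Y^2)$, $\det B'=\det B\det Y$ and $Y^2-I\succeq2(Y-I)$. Hence
$$h(B')\ge h(B)+\mathrm{tr}(B^2(Y-I))-\ln\det Y.$$
Therefore
$$\sum_i\lambda_i'|B'v_i|+h(B')\ge h(B)-\mathrm{tr}B^2+\mathrm{tr}(AY)-\ln\det Y\ge h(B)-\mathrm{tr}B^2+d+\ln\det A.$$
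By (a), $h(B)-\mathrm{tr}B^2+d=h(B)+e=\Gamma_\mu(\lambda)$.

(c) We have $\Gamma_{\mu'}(\lambda)\ge\Gamma_{4\mu}(\lambda)=\Gamma_\mu(\lambda/2)$. Apply (b) with $\lambda'=\lambda/2$, so that $A=I-\frac12(I-B^2)$, and use $\ln(1-x/2)\ge-x$ on $[0,1]$.

(d) Let $P$ be the orthogonal projector onto $BW$. Since $|p_i|\le1$,
$$e=\mathrm{tr}(P(I-B^2))+\sum_iw_i|(I-P)p_i|^2\le\dim W+\sum_iw_i|(I-P)p_i|.$$
Finally, $w_i|(I-P)p_i|=\lambda_i\,\mathrm{dist}(Bv_i,BW)\le\lambda_i\,\mathrm{dist}(v_i,W)$, because $0\prec B\preceq I$. ∎

### A.2 Proof of Theorem 3.1

Monotonicity holds by construction, and we may assume $\delta>0$. At a given iteration, let $b$ be the latest earlier center at which rule 3 was applied, or $b=0$ if there is none. Define the *level* $u$ and the potential $\Phi$ by
$$u=\frac{\theta\rho^2}R,\qquad \Phi(\lambda)=\frac{F_\theta(z(\lambda))-F_\theta(b)}\mu-\Gamma_\mu(\lambda).$$
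Rules 2 and 3 halve the level, and the other rules preserve it. Initially $u=|Hs_1|^2\rho^2/2\le L\rho^2/2$.

Problem (3.2) minimizes $\Phi$. If its center has $r(z)<4R$, then by convexity $\lambda$ minimizes $\Phi$ on the whole orthant, and complementary slackness gives
$$\lambda_i\langle F_\theta'(z),a_i\rangle=\mu w_i\quad\text{for all }i. \tag{A.1}$$

**Lemma A.2.** *At every iteration, with center $z$:*

*(a) $F_\theta(b)\le F(y)+2\theta(r(y)+R)$ for all $y\in K^+$;*

*(b) $-6n\le(F_\theta(z)-F_\theta(b))/\mu\le e$;*

*(c) $R\le4\rho$ and $F(b)-F_*\le40u$.*

*Proof.* (a) Initially, convexity and (2.2) give $F(y)\ge F(0)-2\theta r(y)$. Increasing $R$ preserves the claim. When rule 3 applies, (A.1) gives $\langle F_\theta'(z),z\rangle=\mu e\le\theta R$, and (2.2) gives $\langle F_\theta'(z),y\rangle\ge0$. By convexity,
$$F_{\theta/2}(z)\le F_\theta(z)\le F_\theta(y)+\theta R=F(y)+\theta(r(y)+R).$$
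This is the claim for the new $b$ and $\theta$.

(b) Taking $y=z$ in (a) and using $r(z)\le4R$ gives $F_\theta(b)\le F_\theta(z)+6\theta R$, which is the lower bound. Since $R$ never decreases, the weight vector $\lambda^b$ of $b$ is feasible in (3.2). Convexity and first-order optimality give
$$F_\theta(b)-F_\theta(z)\ge\langle F_\theta'(z),b-z\rangle\ge\mu\sum_i(\lambda_i^b-\lambda_i)|Bv_i|\ge-\mu e.$$

(c) Initially, (2.2) and (S) give
$$F(0)-\delta\rho\le F_*\le F(Ra_1)\le F(0)-\delta R/2,$$
so $R\le2\rho$. When rule 2 applies, we have $e\le n$, so (b) and (a) give
$$F_*+4\theta R\le F_\theta(z)\le F_\theta(b)+\theta R\le F_*+2\theta\rho+3\theta R.$$
Thus $R\le2\rho$ before each doubling, and $R\le4\rho$ always. Finally, by (a),
$$F(b)-F_*\le2\theta(\rho+R)=2u\,\frac R\rho\Big(1+\frac R\rho\Big)\le40u.\qquad∎$$

The next lemma shows that each stored atom gains a fixed amount of potential.

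**Lemma A.3.** *If rule 4 is applied at $\lambda$, then some $\lambda'\ge0$ on the enlarged set of atoms satisfies $\Phi(\lambda')\le\Phi(\lambda)-1/18$.*

*Proof.* Let $a=[s;1]$ be the new atom and $v=Hs/\sqrt\mu$. As noted in Section 3, $v\ne0$. Put $p=Bv/|Bv|$, $c_i=\langle p_i,p\rangle$ and $\tau=1/9$. Give $a$ the weight $\tau/|Bv|$, and give the old atoms the weights $\lambda_i'=\lambda_i(1-\tau c_i)\ge0$.

Let $z'=z(\lambda')$. By Lemma A.1(a),
$$\mu^{-1/2}BH\big(x(z')-x(z)\big)=\tau\Big(p-\sum_iw_ic_ip_i\Big)=\tau B^2p.$$
Hence $|H(x(z')-x(z))|^2=\mu\tau^2|Bp|^2\le\mu\tau^2$. Using (S), (A.1) and $\langle F_\theta'(z),a\rangle<0$, we get
$$\frac{F_\theta(z')-F_\theta(z)}\mu\le-\tau\sum_iw_ic_i+\frac{\tau^2}2. \tag{A.2}$$

Let $T=\sum_iw_ic_ip_ip_i^T$. By the Cauchy–Schwarz inequality and $\sum_iw_ip_ip_i^T\preceq I$,
$$|T|^2=\sum_iw_ic_i\,p_i^TTp_i\le\Big(\sum_iw_ic_i^2\Big)^{1/2}\Big(\sum_iw_i|Tp_i|^2\Big)^{1/2}\le|T|.$$
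So $\Delta=\tau(pp^T-T)$ has Frobenius norm at most $2\tau<1/2$. Apply Lemma A.1(b), in which $A=I+\Delta$, and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$:
$$\Gamma_\mu(\lambda')-\Gamma_\mu(\lambda)\ge\mathrm{tr}\Delta-|\Delta|^2\ge\tau-\tau\sum_iw_ic_i-4\tau^2.$$
Subtracting this from (A.2) gives $\Phi(\lambda')-\Phi(\lambda)\le-\tau+\frac92\tau^2=-\frac1{18}$. ∎

We now bring in the local dimension. Call a center *accepted* if $e\le n$, and put
$$\Sigma(u)=\sum_{j\ge0:\ 2^ju\le L\rho^2}\nu(2^ju).$$

**Lemma A.4.** *At every iteration, $n\le648\,\nu(u)$. At every accepted center, $\Gamma_\mu(\lambda)\le12000\,\Sigma(u)$.*

*Proof.* Let $W$ be a subspace and let $\omega\ge\max_{x\in Z_u}\mathrm{dist}(Hx,W)$. Put $\xi_i=\langle F'(z_*),a_i\rangle\ge0$. The point $s_i/(1/\rho+\xi_i/u)$ lies in $Z_u$, so
$$\mathrm{dist}(Hs_i,W)\le\omega\,(1/\rho+\xi_i/u).$$
At a center, $\sum_i\lambda_i\le4R$. By (2.1) and Lemma A.2,
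$$\sum_i\lambda_i\xi_i\le F_\theta(z)-F_*\le2\theta(\rho+R)+\mu e\le\theta\rho\,(10+4e/n).$$
Since $\theta\rho/u=R/\rho$ and $\sqrt\mu=(R/\rho)\sqrt{u/n}$, we obtain
$$\sum_i\lambda_i\,\mathrm{dist}(v_i,W)\le(14+4e/n)\,\omega\sqrt{n/u}. \tag{A.3}$$

*The bound on $n$.* Suppose rule 1 applies, so that $e>n$. Let $W$ attain $\nu(u)$, and let $\omega$ be the corresponding maximal distance. Combine Lemma A.1(d) with (A.3) and divide by $e/n>1$:
$$n\le\dim W+18\,\omega\sqrt{n/u}\le\dim W+n/2+162\,\omega^2/u.$$
Thus $n\le324\,\nu(u)$ before the doubling, and $n\le648\,\nu(u)$ after it. Rules 2 and 3 preserve this bound, because $\nu(u)\le2\nu(u/2)$ and $\nu\ge1$. The bound also holds initially.

*The bound on $\Gamma_\mu$.* Let $u_j=2^ju$, and let $J$ be the largest index with $u_J\le L\rho^2$. For $j<J$ let $W_j$ attain $\nu(u_j)$, and let $W_J=\{0\}$. Since $Z_u\subset Z_{u_j}$ and $L\rho^2<2u_J$, inequality (A.3) applies to each $W_j$ with $\omega^2=2u_j\nu(u_j)$. At an accepted center it gives
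$$2^{-j}\sum_i\lambda_i\,\mathrm{dist}(v_i,W_j)\le18\sqrt{2\nu(u_j)\cdot2^{-j}n}\le18\,\nu(u_j)+9\cdot2^{-j}n. \tag{A.4}$$

Define nested subspaces by $U_{-1}=\mathbf R^d$ and $U_j=P_{j-1}W_j$, where $P_j$ is the orthogonal projector onto $U_j$. Then $\dim U_j\le\dim W_j$ and $U_J=\{0\}$. Moreover, $P_{j-1}-P_j$ is an orthogonal projector that vanishes on $W_j$. The matrix
$$\bar B=\sum_{j=0}^J2^{-j}(P_{j-1}-P_j)$$
therefore satisfies $0\prec\bar B\preceq I$ and $|\bar Bv|\le\sum_j2^{-j}\mathrm{dist}(v,W_j)$ for all $v$. Also,
$$h(\bar B)\le-\ln\det\bar B=\ln2\sum_{j=0}^{J-1}\dim U_j\le\Sigma(u).$$
Using $\bar B$ in (3.1) and summing (A.4) over $j$, we get
$$\Gamma_\mu(\lambda)\le19\,\Sigma(u)+18n\le12000\,\Sigma(u).\qquad∎$$

**Counting the iterations** Split the first $t$ iterations into *stages*, that is, maximal runs with the same $(\theta,R,n)$. Within a stage, $b$ is fixed, and every iteration except possibly the last applies rule 4.

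Consider a stage of $k$ iterations. Let $\Gamma^-$ be the value of the volumetric term at the latest accepted center before the stage. Let $\Gamma^+$ be its value at the latest accepted center up to the end of the stage. Each is computed with the parameters of its own iteration, and is zero if no such center exists. We claim that
$$k\le164\,n+18(\Gamma^+-\Gamma^-). \tag{A.5}$$

If the stage has no accepted center, then $k=1$ and $\Gamma^+=\Gamma^-$, so (A.5) holds.

Otherwise, let $\lambda^-$ be the weights of the latest accepted center before the stage, and mark the quantities of that iteration with a minus sign. Since then, one of rules 2–4 has been applied once, followed only by applications of rule 1. Hence $n^-\le2n$ and $\mu\le4\mu^-$, and Lemma A.1(c) gives $\Gamma_\mu(\lambda^-)\ge\Gamma^--2n$.

We also have $F_\theta(z(\lambda^-))-F_\theta(b)\le\theta R$. Indeed, if the rule was rule 3, then $b=z(\lambda^-)$. If it was not, then $b$ and $\theta$ are unchanged, and Lemma A.2(b) bounds the difference by $\mu^-e^-\le\theta R^-\le\theta R$. Therefore
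$$\Phi(\lambda^-)\le3n-\Gamma^-.$$
If there is no earlier accepted center, this holds with $\lambda^-=0$, because then $b=0$.

The vector $\lambda^-$ is feasible in (3.2), so the first center of the stage has potential at most $3n-\Gamma^-$. The potentials of successive centers in the stage do not increase. The first $k-1$ centers are accepted and have $r(z)<4R$, so they minimize $\Phi$ over the whole orthant. By Lemma A.3, the potential drops by at least $1/18$ between any two consecutive ones among them. At the last accepted center of the stage, Lemma A.2(b) now yields
$$-6n-\Gamma^+\le\Phi\le3n-\Gamma^--(k-2)/18.$$
Since $n\ge1$, this proves (A.5).

Let $u$ be the level at iteration $t$. All levels visited have the form $2^ju\le L\rho^2$. Among the stages at one level $u'$, the value of $n$ doubles from each to the next. By Lemma A.4 these values sum to at most $1296\,\nu(u')$. Summing (A.5), in which the last terms telescope, and using Lemma A.4 again, we get
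$$t\le(164\cdot1296+18\cdot12000)\,\Sigma(u)\le5\cdot10^5\,\Sigma(u). \tag{A.6}$$

Suppose now that $F(z_t)-F_*>\epsilon$. Since $F(z_t)\le F(b)$, Lemma A.2(c) gives $u>\epsilon/40$. As $x\nu(x)$ is nondecreasing,
$$\nu(y)\le2\int_y^{2y}\nu(x)\frac{dx}x\quad(y>0),\qquad\text{and}\qquad\int_{\epsilon/40}^\epsilon\nu(x)\frac{dx}x\le39\,\nu(\epsilon)\le78\,\mathcal I(\epsilon).$$
Hence
$$\Sigma(u)\le2\int_{\epsilon/40}^{2L\rho^2}\nu(x)\frac{dx}x\le158\,\mathcal I(\epsilon),$$
and (A.6) gives $t<10^8\,\mathcal I(\epsilon)$. ∎

### A.3 Proof of Theorem 3.2

**The instance** Write $x=(y,\zeta)\in\mathbf R^{2N+1}\times\mathbf R$, and set
$$\|x\|=\max\{|y|/5,\ |\zeta|\},\qquad f(x)=\tfrac12|y|^2+\tfrac12(\zeta-2-\kappa)^2.$$
Let $\delta_1=1$ and $\delta_{t+1}=\delta_t(1-1/\varphi(\delta_t))$ for $t\le N$, so that $\delta_t/2\le\delta_{t+1}<\delta_t$. Put $\beta_t=\sqrt{\delta_t-\delta_{t+1}}$ for $t\le N$, and $\beta_{N+1}=\sqrt{\delta_{N+1}}$. Then $\sum_{j\ge t}\beta_j^2=\delta_t$.

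For orthonormal vectors $q_1,\dots,q_{N+1}$, to be chosen below, define
$$c=\sum_{j=1}^{N+1}\beta_jq_j,\qquad y_t=\sum_{j<t}\beta_jq_j+\frac{2\delta_t}{\beta_t}\,q_t\quad(t\le N).$$
Since $(2\delta_t/\beta_t)^2=4\delta_t\varphi(\delta_t)\le4\varphi(1)\le16$, we have
$$|c|=1,\qquad|y_t|^2\le17,\qquad\langle c,y_t\rangle-1=\delta_t,\qquad|y_t-c|^2=4\delta_t\varphi(\delta_t)-3\delta_t. \tag{A.7}$$

Let $K$ be the cone generated by $x_*=(c,1)$ and the points $x_t=(y_t,1)$, $t\le N$. On $K$ we have $\|x\|=\zeta$. So the oracle minimizes over $\mathrm{Conv}\{0,x_1,\dots,x_N,x_*\}$, and $2\le L\le18$.

We have $f'(x_*)=(c,-1-\kappa)$. For $x=\lambda_*x_*+\sum_t\lambda_tx_t$ with nonnegative coefficients, (A.7) gives
$$\langle f'(x_*),x\rangle+\kappa\|x\|=\sum_t\lambda_t\delta_t\ge0, \tag{A.8}$$
with equality at $x_*$. Thus $x_*$ is the solution, and $\rho=1$.

**Its local dimension** If $x\in Z_u$, then $\sum_t\lambda_t\le1$ and $\sum_t\lambda_t\delta_t\le u$. The monotonicity properties of a profile give
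$$\sqrt{\delta_t\varphi(\delta_t)}\le\sqrt{u\varphi(u)}\,\max\{1,\delta_t/u\}.$$
Hence
$$\mathrm{dist}(x,\mathbf Rx_*)\le\sum_t\lambda_t|y_t-c|\le2\sqrt{u\varphi(u)}\sum_t\lambda_t(1+\delta_t/u)\le4\sqrt{u\varphi(u)}.$$
So $\nu(u)\le2+16\varphi(u)\le17\varphi(u)$.

**The oracle** We may assume that the method makes exactly $N$ calls. Let $g_t$ be the $y$-component of the $t$-th query. On receiving it, choose a unit vector $q_t$ orthogonal to $g_1,\dots,g_t$ and $q_1,\dots,q_{t-1}$. Return the first minimizer of the queried form in the list $0,x_1,\dots,x_t$. At the end, choose a unit vector $q_{N+1}$ orthogonal to all $g_t$ and $q_t$, $t\le N$. Dimension $2N+1$ suffices for these choices.

The $t$-th queried form takes the same value at $x_t,\dots,x_N$ and $x_*$. So all answers are valid both for $K$ and for the smaller cone $K'$ generated by $x_1,\dots,x_N$. The method cannot distinguish the two cones, and its output must therefore lie in $K'$.

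Write the output as $x=\sum_t\lambda_tx_t$, with $\zeta=\sum_t\lambda_t$. By (A.8), its error is
$$\epsilon=\sum_t\lambda_t\delta_t+\tfrac12|x-x_*|^2\ge\zeta\,\delta_{N+1}+\tfrac12(\zeta-1)^2\ge\delta_{N+1}-\tfrac12\delta_{N+1}^2\ge\tfrac12\delta_{N+1}.$$
Finally, for each $t\le N$,
$$\int_{\delta_{t+1}}^{\delta_t}\varphi(u)\frac{du}u\le\delta_t\varphi(\delta_t)\Big(\frac1{\delta_{t+1}}-\frac1{\delta_t}\Big)=\frac{\delta_t}{\delta_{t+1}}\le2.$$
Summing over $t$ and using $\delta_{N+1}\le2\epsilon$ proves the theorem. ∎

### A.4 Proof of Corollary 4.1

For both norms, $L=M$. Let $G=-f'(x_*)$. By (2.1), its singular values, respectively its block norms, are at most $\kappa$.

Call $s$ *elementary* if $|s|=1$ and $s$ has rank one, respectively is supported on one block. We construct a subspace $W$ such that
$$\mathrm{dist}^2(s,W)\le\frac2\gamma\big(\kappa-\langle G,s\rangle\big)\quad\text{for all elementary }s. \tag{A.9}$$

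*Trace norm.* Let $G=\sum_j\sigma_j\ell_jm_j^T$ be a singular value decomposition. Let $U$ and $V$ be spanned by the vectors $\ell_j$, respectively $m_j$, with $\sigma_j>\kappa-\gamma$. Let $W=U\otimes V$, which has dimension $k_\gamma^2$. For $s=pq^T$ with unit vectors $p$ and $q$, put $\alpha=\mathrm{dist}^2(p,U)$ and $\beta=\mathrm{dist}^2(q,V)$. Then
$$\langle G,s\rangle\le\tfrac12\sum_j\sigma_j\big(\langle\ell_j,p\rangle^2+\langle m_j,q\rangle^2\big)\le\kappa-\tfrac\gamma2(\alpha+\beta).$$
Since $\mathrm{dist}^2(s,W)=1-(1-\alpha)(1-\beta)\le\alpha+\beta$, inequality (A.9) follows.

*Group lasso.* Let $W$ be spanned by the $k_\gamma$ blocks $G_j$ of norm greater than $\kappa-\gamma$, viewed as elements of $E$. If $s$ is supported on such a block and makes an angle $\psi$ with $G_j$, then
$$\kappa-\langle G,s\rangle\ge\kappa(1-|\cos\psi|)\ge\tfrac\gamma2\sin^2\psi=\tfrac\gamma2\,\mathrm{dist}^2(s,W).$$
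On any other block, $\kappa-\langle G,s\rangle\ge\gamma$ and $\mathrm{dist}(s,W)\le1$. So (A.9) holds again.

In both cases, every $x\in Z_u$ can be written as $\sum_i\lambda_is_i$, with elementary $s_i$, $\lambda_i\ge0$ and $\sum_i\lambda_i=\|x\|\le\rho$. By the Cauchy–Schwarz inequality and (A.9),
$$\mathrm{dist}^2(x,W)\le\rho\sum_i\lambda_i\,\mathrm{dist}^2(s_i,W)\le\frac{2\rho}\gamma\big(\kappa\|x\|-\langle G,x\rangle\big)\le\frac{2\rho u}\gamma.$$
Thus $\nu(u)\le1+\dim W+2M\rho/\gamma$ for all $u$, and Theorem 3.1 gives the first assertion.

If $f\ge0$, then $\kappa\rho\le f(0)$ and $f(x_*)\le f(0)$. Also
$$0\le f(x_*+G/M)\le f(x_*)-|G|^2/(2M),$$
so $|G|^2\le2Mf(0)$. With $\gamma=\kappa/2$ we get $k_\gamma\le4|G|^2/\kappa^2\le8\chi$ and $2M\rho/\gamma\le4\chi$, which gives the second assertion. ∎
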